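# On the tractability of approximate reasoning with monotone theories on minor-free graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth showed that the probability of a propositional theory can be NP-hard to approximate even when deduction from the theory is easy. We show that a structural restriction and a distributional restriction, taken together, remove this gap for monotone theories.

Suppose that every minimal clause is connected in a given graph excluding a fixed minor, and that each variable is false independently with probability at most $1-1/\sqrt2$. Then the probability of the theory has a fully polynomial randomized approximation scheme. The algorithm only evaluates the theory, so the clauses may be arbitrarily long and exponentially many. Under the corresponding restrictions, an efficient consistency test is therefore enough to approximate Dempster's rule for simple support functions. Unless NP = RP, the constant cannot be raised above $1/2$, even on planar graphs. The range in between is left open.

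When the clauses are cliques of the graph, we also handle the uniform distribution. This gives a classification of finite Boolean constraint languages with unit clauses on minor-free graphs, with the exception of the implicative languages.

## 1. Introduction

Roth [24] reduced several forms of approximate reasoning to model counting. He proved that the number of models of a monotone or Horn formula with binary clauses is NP-hard to approximate within $2^{n^{1-\varepsilon}}$. Deduction is easy for both languages, so an efficient deduction procedure does not in general help in computing probabilities. He concluded that structural restrictions offer little hope, and recommended studying restrictions on the distribution.

We ask when efficient deduction *is* enough. Consider independent sources of evidence, each asserting a propositional theory and each reliable with some probability. To combine them we need the probability that the reliable sources are jointly consistent. This probability can be exponentially small, so direct simulation fails. Inconsistency is also not a local matter, since a minimal conflict may involve any number of sources.

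We prove that a consistency test suffices under two conditions. The graph that joins sources with a common variable must exclude a fixed minor, as planar graphs do. Each source must be reliable with probability at most $1-1/\sqrt2\approx0.293$. There is no restriction on degree, on treewidth, or on what the sources assert. Either condition alone leaves the problem NP-hard, even for binary Horn clauses.

This is a special case of a theorem about all monotone theories whose clauses are connected in the graph. A variant of its proof counts the models of monotone CNF formulae with a minor-free primal graph. We use the variant to determine which Boolean languages benefit from an excluded minor, leaving one family undecided.

Section 2 gives background and Section 3 states the counting results. Section 4 applies them to reasoning problems and discusses earlier work. Section 5 lists what remains open. The proofs of the counting results are in the appendix.

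## 2. Approximate counting and excluded minors

A *fully polynomial randomized approximation scheme* (FPRAS) for a quantity $M$ takes an instance and a number $\varepsilon>0$. With probability at least $3/4$ it returns a value within a factor $1+\varepsilon$ of $M$, in time polynomial in the input size and $1/\varepsilon$. A distribution *can be sampled* if we can draw from it, up to total variation distance $\varepsilon$, within such a time bound. Input probabilities are rational.

A *minor* of a graph is obtained by deleting vertices and edges and contracting edges. A graph is *$K_t$-minor-free* if the complete graph on $t$ vertices is not one of its minors. Planar graphs are $K_5$-minor-free. Every minor-closed class other than the class of all graphs excludes some $K_t$.

Throughout, $t$ is fixed. Implicit constants, including the exponents of polynomials, may depend on $t$.

## 3. Summary of counting results

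We identify an assignment to the variables $V=[n]$ with the set $\sigma$ of variables that it makes false.

- A *monotone theory* $\Sigma$ is one whose models form a nonempty family $\Omega\subseteq2^V$ closed under taking subsets.
- A *clause* of $\Sigma$ is a minimal set not in $\Omega$. Thus $\Sigma$ says that every clause contains a true variable.
- $\Sigma$ is *connected on* a graph $G$ with vertex set $V$ if every clause induces a connected subgraph. Equivalently, $\sigma\in\Omega$ whenever every component of $G[\sigma]$ is in $\Omega$.
- The *primal graph* of a formula joins two variables when they occur in a common clause or constraint.

When each variable $v$ is false independently with probability $p_v$, we write $P(\Sigma)$ for the probability that $\Sigma$ holds.

A *system of sources* consists of propositional theories $T_1,\dots,T_n$, where source $v$ is reliable independently with probability $p_v$. Its *graph* joins two sources when they share a variable. The jointly consistent sets of sources form a family $\Omega$ as above, connected on this graph.

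Table 1 summarizes the results for monotone theories.

| Graph | Clauses | Probabilities $p_v$ | Approximating $P(\Sigma)$ |
|---|---|---|---|
| $K_t$-minor-free | connected | at most $1-1/\sqrt2$ | FPRAS |
| $K_t$-minor-free | cliques | $1/2$ | FPRAS |
| planar | connected | any fixed $p\in(1/2,1)$ | NP-hard |
| arbitrary | edges | any fixed $p\in(0,1)$ | NP-hard |

*Table 1. The effect of the graph and of the distribution.*

### 3.1. Statements of results

**Theorem 3.1 (Connected clauses).** *Let $\Sigma$ be a monotone theory, given by an evaluation oracle, that is connected on a given $K_t$-minor-free graph. Suppose that $p_v\le1-1/\sqrt2$ for all $v$. Then $P(\Sigma)$ has an FPRAS, and the distribution conditioned on $\Sigma$ can be sampled.*

For these probabilities, the theorem covers monotone CNF formulae with clauses of any length whose variable–clause incidence graph is $K_t$-minor-free. To obtain $G$, contract each clause into one of its variables.

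It also applies to every polynomial-time graph property closed under induced subgraphs and disjoint unions, such as being a forest or being bipartite. On $K_t$-minor-free graphs, and for $0\le\lambda\le\sqrt2-1$, it approximates the sum of $\lambda^{|\sigma|}$ over the vertex sets $\sigma$ that induce a graph with the property.

**Theorem 3.2 (Uniform distribution).** *The number of models of a monotone CNF formula with a $K_t$-minor-free primal graph has an FPRAS. The uniform distribution on its models can be sampled.*

**Theorem 3.3 (Hardness of approximation).** *Consider systems of $n$ sources, each asserting Horn clauses of length at most two and each reliable with a fixed probability $p$. For some $\gamma>0$, approximating the probability of consistency within $2^{n^\gamma}$ is NP-hard in each of these cases:*

1. *$0<p<1$ and the graph is arbitrary;*
2. *$1/2<p<1$ and the graph is planar with maximum degree six.*

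For a finite set $\Gamma$ of Boolean relations, a *$\Gamma$-formula* is a conjunction of unit clauses and constraints from $\Gamma$. A variable may be repeated within a constraint. We distinguish four kinds of language, according to what suffices, together with unit clauses, to write every relation of $\Gamma$ as a conjunction:

- *affine*: linear equations modulo 2;
- *positive*: equalities and clauses with no negated variable;
- *negative*: equalities and clauses with every variable negated;
- *implicative*: implications $x\to y$.

**Theorem 3.4 (Classification).** *Consider counting the models of $\Gamma$-formulae on $n$ variables with $K_t$-minor-free primal graphs.*

1. *If $\Gamma$ is affine, positive or negative, there is an FPRAS for every $t$.*
2. *If $\Gamma$ is of none of the four kinds, there is a $t$ for which approximation within $2^{n^{1-\varepsilon}}$ is NP-hard for every $\varepsilon>0$.*

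We do not decide the implicative case. On all graphs it reduces to approximately counting independent sets in bipartite graphs [5].

## 4. From counting to approximate reasoning

### 4.1. Degree of belief

The degree of belief in a query $\alpha$, given $\Sigma$, is the fraction of models of $\Sigma$ that satisfy $\alpha$.

**Corollary 4.1.** *Let $\Sigma$ be a monotone CNF formula with a $K_t$-minor-free primal graph. The degree of belief in a conjunction of literals has an FPRAS. For any propositional query, it can be estimated within additive error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Substituting the literals leaves either a contradiction or a monotone formula on a subgraph. Apply Theorem 3.2 to the numerator and the denominator. For the second statement, evaluate the query on sampled models. □

### 4.2. Bayesian belief networks

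Call a Boolean belief network a *cascade* if each node $v$ is true with probability $p_v$ when a given monotone formula in its parents holds, and is false otherwise. At a node without parents the formula is a constant.

**Corollary 4.2.** *Consider a cascade whose underlying undirected graph is $K_t$-minor-free, with all $p_v\le1-1/\sqrt2$. The probability that all nodes in a given set are false has an FPRAS, and the posterior given this evidence can be sampled.*

**Proof.** Enable each node $v$ independently with probability $p_v$. A node is true exactly when it is enabled and its formula holds. Let $\Omega$ consist of the enabled sets that produce the evidence. By monotonicity, $\Omega$ is closed under subsets. The values on a component of the enabled set depend only on that component. Theorem 3.1 applies. □

The in-degrees are unrestricted, and no condition is placed on the moral graph.

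### 4.3. Dempster's rule

A source defines a simple support function, with mass $p_v$ on the models of $T_v$ and the remaining mass on all assignments. When these functions are combined by Dempster's rule, the normalizing constant is the probability that the reliable sources are consistent. Conditioned on this event, the *belief* in $\alpha$ is the probability that they entail $\alpha$. The *plausibility* of $\alpha$ is the probability that they are consistent with $\alpha$. Exact evaluation of the rule is #P-complete in general [21].

**Theorem 4.3.** *Let the sources use a language that is closed under conjunction and substitution of constants, and has a polynomial-time satisfiability test. Suppose that their graph is $K_t$-minor-free and all $p_v\le1-1/\sqrt2$. Then the normalizing constant and the plausibility of any conjunction of literals have an FPRAS. The belief in any CNF query can be estimated within additive error $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$.*

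**Proof.** Use the satisfiability test as the oracle in Theorem 3.1. For the numerator of the plausibility, first substitute the literals into every source. For the belief, sample consistent sets and test entailment one clause at a time. □

### 4.4. Constraint satisfaction problems

On unrestricted graphs, approximate counting is NP-hard for every Boolean language that is neither affine nor implicative [5]. Among these languages, Theorem 3.4 identifies those that become tractable on every proper minor-closed class. Unless NP = RP, they are exactly the positive and the negative ones.

In particular, the two hard families of [24] behave differently. Monotone binary clauses become tractable. Binary Horn clauses remain as hard to approximate as before.

### 4.5. Related results

Earlier algorithms for monotone CNF restrict the number of occurrences of each variable [12,18,27]. For binary clauses the limit is five [25,27]. Exact counting is #P-hard on planar instances [26].

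The closest algorithmic result is due to Guo and Zhang [11]. They give an FPRAS for independent sets of planar graphs weighted by $\lambda^{|\sigma|}$, for $\lambda<1/1443$, and for related two-spin systems. That problem is NP-hard for $\lambda>312$ [9]. It is the case of our setting in which all clauses are edges and $\lambda=p/(1-p)$.

Our proof uses several earlier ideas.

- Exchanging components between two independent configurations goes back to van den Berg [1]. Houdayer [13] used it as a Monte Carlo move.
- The OpenAI algorithm for perfect matchings [20], simplified in [17], proves an inequality for additive functions of two configurations through a signed identity. It then obtains rapid mixing by replication. We follow this plan, and Section A.2 adapts their replication argument.
- The symmetry between open and closed vertices at probability $1/2$ is central to [8], which improves a result of [22] on planar percolation.
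- The filling argument in Section A.4 is in the spirit of Gromov's cone constructions [10]. The sequential coupling in Section A.5 is in the spirit of Marton [19].

The main new step is the two-configuration inequality for these theories, Lemma A.1.

## 5. Discussion

Neither an excluded minor nor a bound on the probabilities makes the combination of Horn sources tractable. Together they do so for every language covered by Theorem 4.3. The algorithm needs neither an embedding nor a decomposition of the graph. Its exponent is large, and we make no claim of practicality.

Our results fall short of a sharp threshold. For connected clauses on planar graphs, the threshold lies between $1-1/\sqrt2$ and $1/2$, unless NP = RP. The lower value arises because our proof needs the union of two samples to have density at most $1/2$. Reaching $1/2$ would allow unweighted counting of, for example, the feedback vertex sets of a planar graph. The implicative case of Theorem 3.4 is also outside the reach of our proof.

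## Appendix A. Proofs

Sections A.1–A.5 prove Theorems 3.1 and 3.2 together. Section A.6 proves Theorem 3.3, and Section A.7 proves Theorem 3.4.

### A.1. Preliminaries

*Case I* is the setting of Theorem 3.1. *Case II* is that of Theorem 3.2, where clauses are cliques of $G$ and $p_v=1/2$. Delete the variables with $p_v=0$, and assume $n\ge2$.

Put $\lambda_v=p_v/(1-p_v)\le1$. In Case I we have $2\lambda_v+\lambda_v^2\le1$. Let $\mu$ be the distribution on $\Omega$ proportional to $\prod_{v\in\sigma}\lambda_v$, and let $\nu=\mu\times\mu$.

A *pair* is an element $x=(\sigma,\tau)$ of $\Omega^2$. Its coordinate $x_v\in\{00,10,01,11\}$ records the membership of $v$ in $\sigma$ and $\tau$. Define

$$D(x)=\sigma\cup\tau\ \text{ in Case I},\qquad D(x)=\sigma\,\triangle\,\tau\ \text{ in Case II}.$$

The *components of $x$* are those of $G[D(x)]$, ordered by their least vertices. To *swap* a component $C$ is to exchange $\sigma\cap C$ and $\tau\cap C$. We write the result as $x^C=(\sigma^C,\tau^C)$.

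The result is again a pair. In Case I, a clause contained in $D(x)$ lies in one component. In Case II, a clause meets at most one component. So a clause contained in $\sigma^C$ or $\tau^C$ would be contained in $\sigma$ or $\tau$. Swaps preserve both $D$ and $\nu$.

For a real function $F$ on pairs, define

$$\mathcal E(F)=\mathbb E_\nu\Big[\sum_v(F(\sigma-v,\tau)-F(x))^2+\sum_v(F(\sigma,\tau-v)-F(x))^2+\sum_C(F(x^C)-F(x))^2\Big].$$

**Lemma A.1.** *If $F(\sigma,\tau)=f(\sigma)+g(\tau)$, then $\operatorname{Var}_\mu f\le n^{O(1)}\mathcal E(F)$.*

The proof has three parts. We first write $f(\tau)-f(\sigma)$ as an approximately additive quantity on $D(x)$. We then show that such a quantity nearly vanishes if $G[D(x)]$ can be cut along enough paths. Finally, we make these cuts without concentrating probability on rare pairs. Before doing so, we derive the theorems.

### A.2. The algorithm

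For $0\le j\le n$, let $\mu_j$ be $\mu$ conditioned on $\sigma\subseteq[j]$. This is an instance of the same kind on the subgraph induced by $[j]$. Since $\mu_j(j\notin\sigma)\ge1/2$, we have $\mu_{j-1}\le2\mu_j$. The law of $\sigma-j$ under $\mu_j$ is at most $2\mu_{j-1}$.

The algorithm keeps $N$ sets, called *replicas*, at each level $j$. The target distribution makes all replicas independent, with law $\mu_j$ at level $j$.

A step does nothing with probability $1/2$. Otherwise it chooses, uniformly, a level $j\ge1$, a replica $a$ at level $j$, a replica $b$ at level $j-1$, a vertex $v$, and one of three moves:

1. Resample the membership of $v$ in $a$ from its conditional distribution.
2. Do the same in $b$.
3. Swap the component of the pair $(a,b)$ that contains $v$, if there is one and it does not contain $j$.

Each step uses at most one evaluation of $\Sigma$. The chain is reversible for the target distribution.

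Let $\mathcal E_{ab}$ be the form $\mathcal E$ applied to replicas $a,b$, with components containing $j$ omitted and the expectation taken under the target distribution. Norms in this section are $L^2$ norms for that distribution. Deleting a fixed vertex increases probabilities by a factor of at most two, and swaps preserve them. Hence

$$\mathcal E_{ab}(F)\le16n\|F\|^2.\tag{1}$$

For every function $f$,

$$\operatorname{Var}_{\mu_j}f\le2\,\mathbb E_{\mu_j}(f(\sigma)-f(\sigma-j))^2+4\operatorname{Var}_{\mu_{j-1}}f.$$

Apply Lemma A.1 to $\mu_{j-1}$ and use $\mu_{j-1}\le2\mu_j$. We obtain an integer $\kappa=n^{O(1)}$ such that

$$\operatorname{Var}_{\mu_j}f\le\kappa\,\mathcal E_{ab}\big(f(\sigma_a)+g(\sigma_b)\big)\quad\text{for all }f,g.\tag{2}$$

Take $N=64n\kappa$, and order the replicas by increasing level. For a function $F$ of all replicas, let $F=\sum_SF_S$ be its orthogonal decomposition [6]. Here $F_S$ depends only on the replicas in $S$ and has mean zero in each of them. Let $F_a$ be the sum of the terms whose least replica is $a$. Let $F_{ba}$ be the sum of those whose two least replicas are $b$ and $a$.

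Fix $a,b$ as in a step. Let $F'$ be the conditional expectation of $F$ given $b$ and all replicas from $a$ onward. By Jensen's inequality, $\mathcal E_{ab}(F')\le\mathcal E_{ab}(F)$.

Once the replicas after $a$ are fixed, $F'-F_{ba}$ has the form $f(\sigma_a)+g(\sigma_b)$, where $f=F_a$ has mean zero. So (1) and (2) give

$$\|F_a\|^2\le2\kappa\,\mathcal E_{ab}(F)+32n\kappa\|F_{ba}\|^2.$$

Average over the $N$ choices of $b$ and sum over $a$. Replicas at level 0 are constant, so $\sum_a\|F_a\|^2=\operatorname{Var}F$. Each $F_S$ occurs in at most one $F_{ba}$. Therefore

$$\operatorname{Var}F\le\frac{2\kappa}N\sum_{a,b}\mathcal E_{ab}(F)+\frac12\operatorname{Var}F.$$

Since $p_v\le1/2$, the Dirichlet form of the chain is at least $\sum_{a,b}\mathcal E_{ab}(F)/(12n^2N^2)$. Its spectral gap is thus at least $1/(nN^2)$.

The state in which all replicas are empty has probability at least $2^{-n^2N}$. Started there, the chain is within distance $\varepsilon$ of its target after $n^{O(1)}\log(2/\varepsilon)$ steps [16]. Hence every $\mu_j$ can be sampled. Finally,

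$$P(\Sigma)=\prod_{j=1}^n\frac{1-p_j}{\mu_j(j\notin\sigma)}.$$

Each denominator is at least $1/2$, so estimating the denominators by sampling gives an FPRAS, as in [14]. This proves Theorems 3.1 and 3.2, given Lemma A.1. □

### A.3. Values of components and erasure

Fix $f$, $g$ and $F$ as in Lemma A.1. For a component $C$ of $x$, put $a(x,C)=f(\sigma^C)-f(\sigma)$. Let $\delta(x,C)$ be the mean of $a(x',C)$ under $\nu$, conditioned on $x'$ agreeing with $x$ on $C$ and its neighbors.

Under this conditioning, $C$ remains a component and the two members of $x'$ are independent. The change in $F$ caused by the swap is $a(x',C)$, a function of the first member, plus a function of the second. Its mean square is therefore at least the conditional variance of $a(x',C)$. Summing over $C$ and the conditioned values gives

$$\mathbb E_\nu\sum_C(a(x,C)-\delta(x,C))^2\le\mathcal E(F).$$

Let $\rho_0(x)$ be the maximum, over $C$ and $v$, of

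$$|a(x,C)-\delta(x,C)|,\qquad|f(\sigma)-f(\sigma-v)|,\qquad|f(\tau)-f(\tau-v)|.$$

Then $\mathbb E_\nu\rho_0^2\le3\mathcal E(F)$.

For fixed $u$ and $i\ge0$, consider the maps that optionally set coordinate $u$ to $00$, and then swap either the $i$th component, the first $i$ components, or the first $i$ components adjacent to $u$. Components that do not exist are ignored. There are $O(n^2)$ such maps, and each sends $\nu$ to a measure at most $4\nu$. Let $\rho(x)$ be the maximum of $\rho_0$ over the images of $x$. Then

$$\mathbb E_\nu\rho^2=O(n^2)\,\mathcal E(F).\tag{3}$$

For a function $w$ on vertices that is constant on each component of $x$, define

$$\Delta(x,w)=\sum_Cw(C)\,\delta(x,C).$$

**Lemma A.2.**

1. *$|f(\tau)-f(\sigma)-\Delta(x,1)|\le n\rho(x)$.*
2. *If $x$ and $y$ differ in at most one coordinate, and $w$ is constant on the components of each, then*
$$|\Delta(x,w)-\Delta(y,w)|\le4n\|w\|_\infty(\rho(x)+\rho(y)).$$

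**Proof.** For the first part, swap the components in order. Swapping one component does not change $\delta$ for another.

For the second part, let $u$ be the coordinate, and let $x^\circ$ be the pair obtained from either $x$ or $y$ by setting it to $00$. It suffices to compare $x$ with $x^\circ$. Only components containing or adjacent to $u$ matter. For such a component $C$ of $x$, the quantity $a(x,C)$ is within $2\rho(x)$ of $f(\sigma^C-u)-f(\sigma-u)$.

If $u\notin D(x)$, this last difference is $a(x^\circ,C)$. Hence $|\delta(x,C)-\delta(x^\circ,C)|\le4\rho(x)$.

If $u\in C$, then $C-u$ is the union of the components $C_1,\dots,C_r$ of $x^\circ$ adjacent to $u$. Swapping them in order shows that $|\delta(x,C)-\sum_i\delta(x^\circ,C_i)|\le(r+3)\rho(x)$. □

Next we remove a prescribed set from $D(x)$, with only a constant loss in measure however large the set is.

**Lemma A.3 (Erasure).** *For each $B\subseteq V$ there is a map $\Phi_B$, defined on the pairs with $B\subseteq D(x)$, such that $D(\Phi_Bx)=D(x)\setminus B$. The map $\Phi_\emptyset$ is the identity. For $v\notin B$ there is a sequence of maps $\Psi_0=\Phi_B,\Psi_1,\dots,\Psi_m=\Phi_{B+v}$, defined on the pairs with $B+v\subseteq D(x)$, such that $m=n^{O(1)}$ and:*

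1. *$\Psi_ix$ and $\Psi_{i+1}x$ are pairs that differ in at most one coordinate;*
2. *$D(\Psi_ix)\cup\{v\}=D(x)\setminus B$;*
3. *$\nu(\Psi_i^{-1}(y))=O(\nu(y))$ for every pair $y$.*

**Proof.** In Case I, let $\Phi_B$ set the coordinates in $B$ to $00$, and take $m=1$. The preimage of $y$ has measure at most $\nu(y)\prod_{u\in B}(2\lambda_u+\lambda_u^2)\le\nu(y)$.

In Case II, $\nu$ is uniform. Use the following rule at a vertex $u\in D(x)$: change $x_u$ to $11$ if $x_u=01$ and the result is a pair, and to $00$ otherwise. The rule depends only on $u$ and its neighbors. With the other coordinates fixed it is injective, because when $11$ is not allowed, at most one of $10$ and $01$ is allowed.

Minor-free graphs have bounded chromatic number. Fix a partition of $V$ into independent sets $V_1,\dots,V_\chi$ with $\chi=O(1)$. The map $\Phi_B$ applies the rule to $B\cap V_j$ in round $j$, for $j=1,\dots,\chi$. Every round is injective.

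We build the sequence round by round. After the round containing $v$, the partial maps for $B$ and $B+v$ differ only at $v$. Suppose that, before a later round $j$, two consecutive maps $\Psi,\Psi'$ differ only at a fixed coordinate $u\in B+v$ from an earlier round. Suppose also that both are at most $c$-to-one.

List $B\cap V_j$ as $b_1,\dots,b_r$. For $0\le i\le r$, obtain $\Theta_ix$ from $\Psi x$ as follows. Set $u$ to $00$. Give $b_1,\dots,b_i$ the values that the rule gives them in $\Psi'x$, and give $b_{i+1},\dots,b_r$ the values that it gives them in $\Psi x$.

A clause contains at most one of $b_1,\dots,b_r$. On that clause, $\Theta_ix$ is contained in the result of applying round $j$ to $\Psi x$ or to $\Psi'x$. So $\Theta_ix$ is a pair. We can recover $\Psi x$ from $\Theta_ix$, $(\Psi x)_u$ and $(\Psi'x)_u$, so $\Theta_i$ is at most $16c$-to-one.

Insert $\Theta_0,\dots,\Theta_r$ between the results of applying round $j$ to $\Psi$ and to $\Psi'$. Consecutive maps again differ at one fixed coordinate of $B+v$. After all rounds there are $n^{O(1)}$ maps, each at most $16^\chi$-to-one. □

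### A.4. Valuations on minor-free graphs

Let $H$ be a graph and $\mathcal B$ a family of vertex sets that covers $V(H)$. A set is *$k$-cheap* if it is contained in a union of at most $k$ members of $\mathcal B$. A function $w:V(H)\to\mathbb Z$ is *$k$-cheap* if $\|w\|_\infty\le n^k$ and $w$ is constant on each component of $H-S$ for some $k$-cheap set $S$. We call $S$ a *witness* for $w$.

An *$\eta$-valuation of order $k$* assigns a real number $\Delta(w)$ to each $k$-cheap function, subject to two conditions:

- **(V1)** $|\Delta(w+w')-\Delta(w)-\Delta(w')|\le\eta$ whenever all three values are defined.
- **(V2)** $|\Delta(w)|\le\eta$ whenever the support of $w$ is $k$-cheap.

We use the structure theorem of Robertson and Seymour [23]; see also [4, Ch. 12]. A *torso* of a tree decomposition is the graph on one bag in which every intersection with a neighboring bag has been made a clique. The theorem gives a constant $h=h(t)$ and a tree decomposition of $G$ with the following property. Each torso, after deletion of a set $A$ of at most $h$ vertices, is a union $G_0\cup G_1\cup\dots\cup G_h$ in which:

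- $G_0$ is embedded in a connected closed surface of Euler genus at most $h$, avoiding the interiors of $h$ disjoint closed discs.
- $G_1,\dots,G_h$ are pairwise disjoint and possibly empty. The vertices that $G_i$ shares with $G_0$ are those on the boundary of disc $i$, say $b_1,\dots,b_m$ in order.
- $G_i$ has a path decomposition $X_1,\dots,X_m$ with $b_j\in X_j$ and $|X_j|\le h$.

Such torsos have bounded clique size, so neighboring bags share $O(1)$ vertices. We may assume that there are at most $n$ bags. Fix the decomposition, and call its graphs $G_0$ the *charts*.

**Lemma A.4.** *There is a constant $k=k(t)$ with the following property. Let $D\subseteq V$, and let $\mathcal B$ be a family of subsets of $D$ that covers $D$. Assume:*

$(*)$ *For every chart $G_0$, any two vertices joined by a path of $G_0$ inside $D$ are also joined by a path $P$ of $G_0$ for which $P\cap D$ lies in one member of $\mathcal B$.*

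*Then every $\eta$-valuation of order $k$ on $G[D]$ satisfies $|\Delta(1)|\le n^{O(1)}\eta$.*

**Proof.** "Cheap" will mean $O(1)$-cheap, and $k$ is chosen larger than the finitely many constants that arise. Write $\approx$ for equality up to $n^{O(1)}\eta$. We repeatedly use one consequence of (V1). If polynomially many functions $w_i$ and all their partial sums are cheap, then $\Delta(\sum w_i)\approx\sum\Delta(w_i)$.

Steps 1–3 prove the following claim.

*Claim. Let $M$ be a graph of size $n^{O(1)}$, with a covering family, embedded in a surface of Euler genus at most $h$. Suppose that any two vertices in the same component are joined by a curve that meets $M$ only in the vertices of a cheap set. Then every valuation on $M$ of sufficiently large constant order has $\Delta(1)\approx0$.*

*Step 1: cheap dual paths.* Let $K$ be a connected subgraph of $M$ with at least one edge. Take a thin neighborhood of $K$ and cap each boundary circle with a disc. This embeds $K$ in a closed surface $\mathbb S_K$ whose faces are these discs. Let $K^*$ be the dual graph. A walk in $K^*$ is *cheap* if some cheap set contains an endpoint of every edge that the walk crosses.

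Fix a face $F_0$. We show that every face $F$ is reached from $F_0$ by a cheap path $P_F$.

Consider the regions of the original surface outside the neighborhood. Call a face *special* if its circle bounds a region with more than one boundary circle. A region with $b$ boundary circles has Euler characteristic at most $2-b$. Replacing it by $b$ discs raises the characteristic by at least $2b-2$, and the total increase is at most $h$. So there are at most $h$ special faces, and $\mathbb S_K$ has Euler genus at most $h$. Declare $F_0$ special as well.

Follow a curve, as in the hypothesis, from a vertex of $F$ to a vertex of $F_0$. At each vertex of $K$ on the curve, we can pass between any two incident faces by turning around that vertex. If the curve leaves $K$ through a nonspecial face, it next meets $K$ through the same face. Hence $F$ has a cheap walk to some special face.

Assign such a special face to every face. The special faces assigned to two adjacent faces are joined by a cheap walk. Since $K^*$ is connected and there are at most $h+1$ special faces, a bounded number of these walks leads to $F_0$. Removing cycles gives $P_F$.

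*Step 2: the sphere.* Let $K$ be a component of $M-S$ with $S$ cheap, and suppose that $\mathbb S_K$ is a sphere. We show that $\Delta(1_K)\approx0$. (For a component with one vertex, this is (V2).)

Fix a vertex $r$ of $K$. For an oriented edge $e$ whose dual edge $e^*$ goes from $F$ to $F'$, consider the closed walk $P_F\,e^*P_{F'}^{-1}$. Let $w_e$ be its winding number function on $V(K)$, normalized by $w_e(r)=0$ and extended by zero outside $K$. This function is cheap, and reversing $e$ negates it.

Let $e_1,\dots,e_d$ be the edges leaving a vertex $v$, in rotational order. In the sum $w_{e_1}+\dots+w_{e_i}$ the intermediate paths $P_F$ cancel. What remains is two cheap paths and part of a turn around $v$, so this partial sum is cheap.

With a suitable orientation of the sphere, the full sum is $1_v$ for $v\ne r$, and $1_r-1_K$ for $v=r$. Summing over $v$ and using (V2) gives

$$\sum_{e\text{ oriented}}\Delta(w_e)\approx-\Delta(1_K).$$

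The terms on the left cancel in pairs, up to $2\eta$ for each pair. Hence $\Delta(1_K)\approx0$.

*Step 3: other surfaces.* Let $K$ be a component of $M$ with an edge. The walks $P_F\,e^*P_{F'}^{-1}$ span $H_1(\mathbb S_K;\mathbb Z_2)$, so at most $h$ of them do. Let $S\subseteq V(K)$ be a cheap set containing an endpoint of every edge that these walks cross.

A cycle of $K-S$ is disjoint from the chosen walks. The intersection form modulo 2 is nondegenerate, so the cycle is null-homologous. The intersection form therefore vanishes on the neighborhood of each component $K'$ of $K-S$. It follows that $K'$ is a single vertex or $\mathbb S_{K'}$ is a sphere.

By Step 2 and (V2),

$$\Delta(1_K)\approx\Delta(1_S)+\sum_{K'}\Delta(1_{K'})\approx0.$$

Summing over the components of $M$ proves the claim.

*Step 4: a torso.* Let $T$ be a torso restricted to $D$, with $\mathcal B$ restricted to it. We show that every valuation $\Delta$ on $T$ of sufficiently large constant order has $\Delta(1)\approx0$.

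Form $M$ from the part of $G_0$ inside $D$. In each disc, draw a new path $z_1,\dots,z_m$ parallel to the boundary, and join $z_j$ to $b_j$ whenever $b_j\in D$. As the covering family of $M$, take the sets $B\cap V(G_0)$ for $B\in\mathcal B$, together with the singletons $\{z_j\}$.

The graph $M$ satisfies the hypothesis of the claim. Given a path in $M$, replace the part between its first and last visit to a new path by a chord through that disc. After at most $h$ replacements, at most $h+1$ segments in $G_0$ remain. Replace each of them using $(*)$, and push the resulting curve off the interiors of edges.

For a function $w$ on $M$, define $\bar w$ on $T$ as follows. It is zero on $A$ and equals $w$ on $G_0$. At any other vertex $y$ it equals $w(z_j)$, where $X_j$ is the first bag of the relevant path decomposition that contains $y$. If $S$ is a witness for $w$, let $\bar S$ be the part inside $D$ of

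$$A\cup(S\cap V(G_0))\cup\bigcup_{z_j\in S}X_j.$$

This set is cheap, and it is a witness for $\bar w$. Indeed, let $y\notin\bar S$ be a vertex of some $G_i$ with $i\ge1$. The bags containing $y$ form an interval whose vertices $z_j$ avoid $S$. So $w(z_j)=\bar w(y)$ throughout that interval. The two ends of an edge of $G_i$ share a bag, so they have equal values if both are outside $\bar S$. Edges of $G_0$ are handled by $S$ itself.

If $S$ is the support of $w$, then $\bar S$ contains the support of $\bar w$. Thus $w\mapsto\Delta(\bar w)$ is a valuation on $M$, whose order is smaller by at most a constant factor. The claim gives $\Delta(1-1_A)\approx0$, and so $\Delta(1)\approx0$.

*Step 5: the tree decomposition.* Now let $\Delta$ be the given valuation on $G[D]$, and root the decomposition. For a node $s$, let $Q_s$ consist of the vertices of $D$ shared by its bag and its parent's bag. Let $U_s$ consist of the other vertices of $D$ in bags at or below $s$. At the root, $Q_s=\emptyset$ and $U_s=D$. The function $1_{U_s}$ has the cheap witness $Q_s$.

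Let $w$ be a cheap function on the restricted torso at $s$, with witness $S$. For each child $c$, choose an integer $m_c$ of size $n^{O(1)}$ that equals $w$ on $Q_c\setminus S$. This is possible because $Q_c$ is a clique of the torso.

Define $\tilde w$ to be zero outside $U_s$, equal to $m_c$ on each $U_c$, and equal to $w$ on the rest of $U_s$. It has witness $S\cup Q_s$. Put

$$\Delta_s(w)=\Delta(\tilde w)-\sum_cm_c\,\Delta(1_{U_c}).$$

Up to $\approx$, this does not depend on the choices. Two extensions made with witnesses $S$ and $S'$ differ by a combination of those $1_{U_c}$ with $Q_c\subseteq S\cup S'$. Every partial sum of that combination has witness $S\cup S'$.

A sum of extensions is an extension of the sum, so $\Delta_s$ satisfies (V1). If $w$ has cheap support, take that support as $S$ and take every $m_c=0$; this gives (V2). Hence $\Delta_s$ is a valuation with error $n^{O(1)}\eta$, whose order is smaller by at most a constant factor.

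Apply Step 4 to $\Delta_s$, evaluating $\Delta_s(1)$ with every $m_c=1$. We get

$$\Delta(1_{U_s})\approx\sum_c\Delta(1_{U_c}).$$

Adding these relations over the at most $n$ nodes gives $\Delta(1_D)\approx0$. □

### A.5. Proof of Lemma A.1

We prove that there is a number $J=n^{O(1)}$ such that, for all $s>0$,

$$\nu\big(|f(\sigma)-f(\tau)|>s\big)\le J\,\nu(\rho>s/J).\tag{4}$$

Multiplying by $2s$ and integrating gives $2\operatorname{Var}_\mu f\le J^3\,\mathbb E_\nu\rho^2$. The lemma then follows from (3).

Let $X$ be the event on the left of (4). We may assume $\nu(X)>0$.

*Step 1: a sweep.* Draw $x^0$ from $\nu$ conditioned on $X$. For $j=1,\dots,n$, obtain $x^j$ by resampling coordinate $j$ of $x^{j-1}$ from its conditional law under $\nu$. Resampling preserves $\nu$, so every $x^j$ has law at most $\nu/\nu(X)$. Put $x=x^n$ and $D=D(x)$.

Whatever the history, step $j$ puts $j$ in $D$ with probability at most $1/2$. In Case I this holds because $1-(1-p_j)^2\le1/2$. In Case II the probability is $0$ or $1/2$. Hence

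$$d_j:=\Pr\big(j\in D\mid D\cap[j-1]\big)\le1/2.$$

Given the sweep, choose independent numbers $\xi_j$, uniform on $[0,d_j)$ if $j\in D$ and uniform on $[d_j,1)$ otherwise. Then $\xi$ is uniform on $[0,1)^n$. Moreover, $D=\{j:\xi_j<d_j\}$, and $d_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. The set $R=\{j:\xi_j<1/2\}$ is a uniformly random subset of $V$ that contains $D$.

*Step 2: the family $\mathcal B$.* Put $L=10n^3$. For each chart and each two of its vertices, form the family

$$Z=\{Y\subseteq V:\text{some path of the chart joins the two vertices and avoids }Y\}.$$

Keep $Z$ if $|Z|\ge2^n/L$. For each $v$, also keep the family $\{Y:v\notin Y\}$. Index the kept families as $Z_e$. There are $O(n^3)$ of them, and each is closed under subsets.

The complement of $R$ is also uniform. So the probability that the two vertices are joined by a path of the chart *inside* $R$ is exactly $|Z|/2^n$. With probability at least $0.9$, this happens for none of the discarded families. Call this event $\mathcal G_1$.

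For each $e$, generate a uniform member $R_e$ of $Z_e$ from the same numbers $\xi$. Having determined $R_e\cap[j-1]$, let $r_j^e$ be the fraction of the compatible members of $Z_e$ that contain $j$. Put $j$ in $R_e$ if $\xi_j<r_j^e$. Since $Z_e$ is closed under subsets, $r_j^e\le1/2$.

Define $B_e=D\setminus R_e$ and $\mathcal B=\{B_e\}$. The families $\{Y:v\notin Y\}$ ensure that $\mathcal B$ covers $D$. A path that avoids $R_e$ meets $D$ only inside $B_e$. So on $\mathcal G_1$, condition $(*)$ of Lemma A.4 holds.

We also need the numbers $r_j^e$ to stay close to $1/2$. Let $\pi_j\in\{r_j^e,1-r_j^e\}$ be the probability of the outcome at step $j$ in generating $R_e$. Then $\prod_j(2\pi_j)^{-1}=|Z_e|/2^n\ge1/L$, and

$$\mathbb E\big[(2\pi_j)^{-1/2}\mid\xi_1,\dots,\xi_{j-1}\big]=\sqrt{r_j^e/2}+\sqrt{(1-r_j^e)/2}\le\exp\big(-(1-2r_j^e)^2/8\big).$$

Successive conditioning gives

$$\mathbb E\exp\Big(\tfrac18\sum_j(1-2r_j^e)^2\Big)\le\sqrt L.$$

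By Markov's inequality and a union bound, there is an event $\mathcal G_2$ of probability at least $0.9$ on which

$$\sum_j(1-2r_j^e)^2=O(\log n)\quad\text{for all }e.\tag{5}$$

*Step 3: a valuation.* Let $k$ be the constant of Lemma A.4, and write $B_I=\bigcup_{e\in I}B_e$. For every index set $I$ with $|I|\le3k$, every index $e$ and every vertex $v$, put

$$B(I,e,v)=B_I\cup(B_e\cap[v-1]).$$

If $v\in B_e\setminus B_I$, apply Lemma A.3 to this set and $v$, and call the resulting pairs $\Psi_ix$ *visited*. Call $x^0,\dots,x^n$ visited as well. There are $n^{O(1)}$ labels $(I,e,v,i)$. Let $\eta$ be the largest value of $\rho$ on a visited pair.

As $v$ increases, the visited pairs lead from $\Phi_{B_I}x$ to $\Phi_{B_I\cup B_e}x$, changing one coordinate at a time. Their sets $D(\cdot)$ stay inside $D\setminus B_I$. By Lemma A.2, every $k$-cheap $w$ with witness $B_I$ satisfies

$$|\Delta(\Phi_{B_I}x,w)-\Delta(\Phi_{B_I\cup B_e}x,w)|\le n^{O(1)}\eta.\tag{6}$$

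For each $k$-cheap function $w$ on $G[D]$, choose a witness $B_I$ with $|I|\le k$, and set $\Delta(w)=\Delta(\Phi_{B_I}x,w)$. For $w=1$, choose $I=\emptyset$.

This is an $n^{O(1)}\eta$-valuation of order $k$. For (V1), use (6) to pass to the union of the three index sets, where $\Delta(\cdot,w)$ is exactly linear in $w$. For (V2), pass to an index set that also covers the support, where the value is zero.

On $\mathcal G_1$, Lemma A.4 gives $|\Delta(x,1)|\le n^{O(1)}\eta$. By Lemma A.2, the values of $f$ on the two members of $x$ differ by at most $n^{O(1)}\eta$. Each step of the sweep changes each of these values by at most $\eta$. Since $x^0\in X$,

$$s<n^{O(1)}\eta\quad\text{on }\mathcal G_1.\tag{7}$$

*Step 4: the laws of the visited pairs.* Fix $(I,e,v)$, and write $B=B(I,e,v)$. Let $r_j$ be the minimum of $1/2$, the numbers $r_j^{e'}$ for $e'\in I$, and, if $j<v$, the number $r_j^e$. Put $c_j=\min(r_j,d_j)$, which depends only on $\xi_1,\dots,\xi_{j-1}$. Then

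$$B=\{j:c_j\le\xi_j<d_j\},\qquad D\setminus B=\{j:\xi_j<c_j\}.$$

Define $W=\prod_jW_j$ and $q=\prod_jq_j$ by the following table.

| Range | $W_j$ | $q_j$ |
|---|---|---|
| $\xi_j<c_j$ | $c_j/d_j$ | $1/c_j$ |
| $c_j\le\xi_j<d_j$ | $(1-c_j)/d_j$ | $1/(1-c_j)$ |
| $d_j\le\xi_j$ | $(1-c_j)/(1-d_j)$ | $1/(1-c_j)$ |

On its support, the conditional density of $\xi$ given $x$ is $Wq$. For any fixed $Y\subseteq V$, integrating over $\xi_n,\dots,\xi_1$ in turn gives

$$\int_{\{\xi\,:\,D\setminus B=Y\}}q\,d\xi\le1.\tag{8}$$

If $c_j=d_j$, then $W_j=1$. Otherwise $c_j=r_j$, and direct calculation gives

$$\mathbb E[W_j\mid\xi_1,\dots,\xi_{j-1}]=1+\frac{(d_j-r_j)(1-2r_j)}{d_j}\le1+(1-2r_j)^2.$$

The inequality uses $d_j\le1/2$. Hence $W\exp(-\sum_j(1-2r_j)^2)$ has mean at most one. On $\mathcal G_2$ the sum in the exponent is $O(\log n)$, since it is bounded by $3k+1$ of the sums in (5).

Apply Markov's inequality and a union bound over all $(I,e,v)$. We obtain a number $W_0=n^{O(1)}$ and an event $\mathcal G\subseteq\mathcal G_1\cap\mathcal G_2$ of probability at least $0.7$ on which all the products $W$ are at most $W_0$.

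Now fix a label $(I,e,v,i)$ and a pair $y$. If the visited pair with this label exists and equals $y$, then $D\setminus B=D(y)\cup\{v\}$ by Lemma A.3. The value of $\xi$ determines $B$, and hence the map $\Psi_i$. Using (8) and Lemma A.3(3), we get

$$\Pr(\Psi_ix=y,\ \mathcal G)\le W_0\int_{\{D\setminus B=D(y)\cup\{v\}\}}\frac{\nu(\Psi_i^{-1}(y))}{\nu(X)}\,q\,d\xi=O(W_0)\,\frac{\nu(y)}{\nu(X)}.$$

The pairs $x^0,\dots,x^n$ satisfy the same bound.

By (7), on $\mathcal G$ some visited pair has $\rho>s/n^{O(1)}$. Summing over the labels and over all such pairs $y$ gives

$$0.7\le n^{O(1)}\,\frac{\nu(\rho>s/n^{O(1)})}{\nu(X)}.$$

This is (4). □

### A.6. Hardness of approximation

We use the blow-up construction of [14,24]. Let $H_0$ be a graph with $\ell$ vertices and independence number $\alpha$. Replace each vertex by $\ell^2$ nonadjacent twins, obtaining a graph $H$ with $m=\ell^3$ vertices. Write $Z_H(\lambda)$ for the sum of $\lambda^{|I|}$ over its independent sets $I$. Then

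$$(1+\lambda)^{\ell^2\alpha}\le Z_H(\lambda)\le2^\ell(1+\lambda)^{\ell^2\alpha}.\tag{9}$$

In each case we construct a system of $\ell^{O(1)}$ sources whose probability of consistency is

$$(1+o(1))\,(1-\theta)^mZ_H\big(\theta/(1-\theta)\big).\tag{10}$$

Here $\theta$ depends only on $p$ and $\ell$, and for fixed $p$ it is bounded away from $0$ and $1$.

This suffices. To decide whether $\alpha\ge j$, apply the construction both to $H_0$ and to a disjoint union of $j$ cliques on $\ell$ vertices. Take the ratio of two estimates, each correct within $2^\ell$. By (9), the ratio is at least $2^{-O(\ell)}$ if $\alpha\ge j$, and at most $2^{-\Omega(\ell^2)}$ otherwise.

*Part 1.* Use one source for each vertex of $H$ and one variable for each edge. One endpoint of the edge asserts the variable, and the other asserts its negation. Then (10) holds with $\theta=p$.

*Part 2.* Put $r=m^2$. Let $G$ be a rhombus of side $3rm$ in the triangular lattice. In lattice coordinates, choose $m$ disjoint boxes of radius $r$ inside $G$, with centers $z_i$ for $i\in V(H)$.

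There is a variable $y_{e,i}$ for every edge $e$ of $G$ and every $i\in V(H)$. The source at a vertex $v$ asserts the following, for all edges $e,e'$ at $v$:

- $y_{e,i}\to y_{e',i}$ for every $i$;
- $\neg y_{e,i}\vee\neg y_{e,i'}$ for every edge $ii'$ of $H$;
- $y_{e,i}$, if $v=z_i$.

The graph of this system is $G$. A set of sources is consistent exactly when none of its components contains two centers that are adjacent in $H$.

Call reliable vertices *open* and the others *closed*. We use two facts about the triangular lattice for fixed $p>1/2$ [15]. A vertex lies in an infinite open cluster with positive probability. The probability that it starts a closed path reaching distance $r$ is $e^{-\Omega(r)}$.

Let $A_i$ be the event that an open path joins $z_i$ to the boundary of its box. These events are independent, with a common probability $\theta\le p$ that is bounded away from zero.

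A strip of width $r$ in $G$ has either a lengthwise open crossing or a widthwise closed crossing. So, except with probability $|V(G)|e^{-\Omega(r)}$, all such strips in both coordinate directions have lengthwise open crossings. These crossings lie in one cluster, and every open path that reaches distance $r$ meets one of them. In this case, $z_i$ and $z_{i'}$ are connected exactly when $A_i$ and $A_{i'}$ both hold.

The exceptional probability is $o((1-p)^m)$, and $Z_H\ge1$. This proves (10) and Theorem 3.3. □

### A.7. Classification

*Part 1.* Affine formulae are counted by Gaussian elimination. For a positive language, replace each constraint by its defining conjunction, contract the equalities, and substitute the unit clauses. The result is a contradiction or a monotone CNF formula whose primal graph is a minor of the original one. Theorem 3.2 applies. Negative languages are symmetric.

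*Part 2.* Say that $\Gamma$ *expresses* a relation if some $\Gamma$-formula defines it with uniquely determined auxiliary variables. A language that is not affine expresses one of

$$x\vee y,\qquad\neg x\vee\neg y,\qquad x\to y.\tag{11}$$

This is due to Creignou and Hermann [2]; see also [3,5]. We show that $\Gamma$ expresses two of the three. This is clear if it also expresses $x\ne y$, so assume that it does not.

Suppose that a relation of $\Gamma$ contains tuples $a$ and $b$ but not $a\vee b$. Fix the coordinates on which $a$ and $b$ agree, and identify the others according to their value in $a$. The resulting binary relation contains $10$ and $01$ but not $11$. So it is $\neg x\vee\neg y$. Likewise, a relation not closed under $\wedge$ gives $x\vee y$.

If $\Gamma$ expresses implication, we are done. The relations closed under both $\wedge$ and $\vee$ are exactly the implicative ones, and $\Gamma$ is not implicative.

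By symmetry, we may now assume that $\Gamma$ expresses $x\vee y$. Take a relation $R\in\Gamma$ that is not positive. We may assume that $R$ is closed under $\vee$. Remove its constant coordinates and identify coordinates that are always equal. Regard its tuples as subsets of the remaining coordinate set $U$. Then $U\in R$, but $R$ is not closed under supersets.

Choose a maximal $a\in R$ such that $a+i\notin R$ for some $i$. By maximality, if a member of $R$ strictly contains $a$, then all its supersets are in $R$. Since $U\in R$, there is a coordinate $j\notin a+i$. Some $b\in R$ contains exactly one of $i$ and $j$.

If $a+j\in R$, or if $j\in b$, then $a+j$ or $a\cup b$ is a member of $R$ that strictly contains $a$ and omits $i$. So $U-i\in R$. Otherwise $a+j\notin R$ and $i\in b$. Then $U-j\in R$, and we exchange the names $i$ and $j$.

In either case, $a$, $U-i$ and $U$ belong to $R$, while $a+i$ does not. Fix the coordinates in $a$ to 1, call coordinate $i$ by the name $x$, and identify the remaining coordinates as $y$. This expresses $x\to y$.

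Thus $\Gamma$ expresses two of the relations in (11). After complementing all values if necessary, it expresses $\neg x\vee\neg y$ and one of $x\vee y$ and $y\to x$. With $y$ a fresh variable, either of the last two has two extensions when $x=1$ and one when $x=0$.

Take a planar graph with $\ell$ vertices and independence number $\alpha$. Computing $\alpha$ is NP-hard [7]. Impose $\neg x\vee\neg y$ on each edge, and attach $m$ copies of the weighting formula to each vertex. The resulting formula has $n=O(\ell m)$ variables, and its number of models lies between $2^{m\alpha}$ and $2^{m\alpha+\ell}$.

If $m$ is a sufficiently large power of $\ell$, then $\ell+n^{1-\varepsilon}=o(m)$. An approximation within $2^{n^{1-\varepsilon}}$ then determines $\alpha$.

The primal graph is a subgraph of one obtained from a planar graph by attaching pieces of bounded size at vertices and edges. It is therefore $K_t$-minor-free for some $t$ depending only on $\Gamma$. □
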